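# Lexicographic Optimization in Markov Decision Processes under Conditional Time Constraints Is Tower-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite Markov decision process (MDP) with absorbing targets, polynomial time suffices to maximize the probability of reaching a target and then minimize the conditional expected number of steps to it. We determine what happens when the strategy, which may be randomized, must also obey $k$ side constraints. Each constraint is a non-strict bound on a reachability probability, or a non-strict upper bound on a conditional expected number of steps. Whether the constraints can be met is decidable in exponential time. When they can, a lexicographically optimal finite-memory strategy exists and is computable. Exact optimization, however, is Tower-complete. For fixed $k\ge2$ it is $(k-1)$-EXPTIME-hard and in $(2k+4)$-EXPTIME, and there are MDPs with $O(k)$ states in which optimal strategies need memory non-elementary in $k$. The lower bounds hold even when all strategies terminate almost surely and every constraint bounds a conditional expected number of steps by $5$.

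## 1 Introduction

Probabilistic model checkers answer multi-objective queries on MDPs, in which one quantity is optimized while others are kept within given bounds. For probabilities of reaching absorbing targets and for expected total rewards, such queries reduce to linear programs of polynomial size [5,8]. Expected total rewards do not, however, measure the time to a target that may be missed. The natural measure in that case is the expected time *conditioned* on reaching the target.

Busatto-Gaston et al. [4] illustrate this with Frozen Lake, where a robot crosses a slippery grid and may fall into holes. Among the strategies that maximize the probability of success, they find in polynomial time one that minimizes the conditional expected number of steps. They also observe that existing multi-objective techniques do not cover this quantity.

Suppose now that the lake has several exits $T_1,\dots,T_k$, each with its own requirement: the robots that leave through $T_j$ must take at most $\theta_j$ steps on average. Let $\Sigma_{\mathcal C}$ be the set of strategies that satisfy a list $\mathcal C$ of such constraints. We look for a strategy $\sigma$ with

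$$
\sigma\in\Sigma^*:=\operatorname*{arg\,max}_{\tau\in\Sigma_{\mathcal C}}\mathbb P_\tau(\Diamond T)
\quad\text{and}\quad
\mathbb E_\sigma(\mathrm{len}\mid\Diamond T)=\min_{\tau\in\Sigma^*}\mathbb E_\tau(\mathrm{len}\mid\Diamond T).
\tag{1}
$$

The problem of [4] is the case $k=0$. With constraints, a strategy may have to abandon late runs in order to keep an average low, so it has to know the time. The trade-off curves can have infinitely many corners, and it is not evident that (1) has a solution or that one can be computed.

**Our contribution.** We consider arbitrary finite MDPs with absorbing targets, and randomized strategies. The constraints are non-strict bounds on reachability probabilities and non-strict upper bounds on conditional expected lengths. A conditional bound is deemed to hold if its target has probability $0$. We prove three results.

1. Whether $\Sigma_{\mathcal C}\neq\emptyset$ is decidable in exponential time (Theorem 1). In particular, so is whether a given success probability can be achieved under the constraints.
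2. If $\Sigma_{\mathcal C}\neq\emptyset$, then (1) has a finite-memory solution, computable in $(2k+4)$-fold exponential time (Theorem 2).
3. Comparing the optimal conditional length with a threshold is Tower-complete, and $(k-1)$-EXPTIME-hard for fixed $k\geq2$. It remains Tower-hard to approximate this length within any constant factor. Optimal strategies can need non-elementary memory (Theorem 3).

Thus demanding *at least* a given probability yields an exponential-time problem, while demanding *the best* probability yields a non-elementary one.

The reason lies in the Lagrange multipliers. If a time constraint has multiplier $1/N$, runs are worth abandoning after about $N$ steps. The option to abandon them is worth about $2^{-N}$, and this amount can be made the multiplier of the next constraint. For the upper bounds, we show that the times at which decisions change cluster around few orders of magnitude. Some long time window is therefore free of changes, and this allows us to replace the multipliers by a vertex of a finite linear program.

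**Related works.** The unconstrained criterion also appears in probabilistic planning [14,10]. Roche et al. [12] minimize one conditional cost under a lower bound on the probability of the same goal. Baier et al. [2] maximize a single conditional expected reward in exponential time and prove PSPACE-hardness. Their *saturation point*, after which a memoryless strategy is optimal, is the origin of our Lemma 2. With several constraints, the saturation point depends on unknown multipliers and is unbounded as they vary. Optimal strategies that become stationary after some time also occur in constrained MDPs with several discount factors [6]. With integer weights, or with two weight functions, related problems are Positivity-hard [11]. Here we only count steps. To our knowledge, decidability with several conditional constraints was not known, nor was any super-exponential lower bound.

Our hardness proof borrows two ideas. Balaji et al. [3] simulate counter programs by backward induction, which gives EXPTIME-hardness for a horizon written in binary. Piribauer and Baier [11] represent signed numbers as differences between the values of two states. The new ingredient is a horizon of non-elementary length that is written nowhere in the input. The grouping of linear forms by magnitude in Lemma 5 is in the spirit of Frank and Tardos [9].

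## 2 Preliminaries

The input size is denoted by $m$, with numbers written in binary. Each occurrence of $\mathrm{poly}(m)$ stands for a fixed polynomial that does not depend on the instance. A number is *exponential* if it is at most $2^{\mathrm{poly}(m)}$.

Let $\exp_0(x)=x$, $\exp_{j+1}(x)=2^{\exp_j(x)}$ and $\mathrm{tower}(j)=\exp_j(1)$. The class $j$-EXPTIME consists of the problems decidable in time $\exp_j(m^{O(1)})$. The class Tower consists of those decidable in time $\mathrm{tower}(e(m))$ for an elementary function $e$. Tower-completeness refers to elementary reductions [13].

### 2.1 Markov Decision Process

An MDP $\mathcal M=(S,A,P)$ has finite sets of states and actions and rational transition probabilities $P(s,a,s')$. Every state has at least one legal action. We fix an initial state $s_0$ and a set $Z$ of absorbing states, called *sinks*. All targets are subsets of $Z$. For a run, $\mathrm{len}\in\mathbb N\cup\{\infty\}$ is the first time at which it is in $Z$, and $\Diamond T$ is the event that it reaches $T$.

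A *strategy* maps finite histories to distributions over legal actions. It is *Markov* if it depends only on the current state and time. It has $\mu$ *memory states* if it is implemented by a randomized automaton with $\mu$ states, so that the pairs (state, memory) form a finite Markov chain. We write $\mathbb P_{\sigma,s}$ and $\mathbb E_{\sigma,s}$ for probability and expectation under $\sigma$ from $s$, and omit $s$ when it is $s_0$.

A strategy is *proper* from $s$ if $\mathbb E_{\sigma,s}(\mathrm{len})<\infty$. We reserve the word *policy* for a deterministic memoryless strategy that reaches a sink almost surely from every state.

### 2.2 Constraints and Payoffs

A *constraint* has one of the forms

$$
\mathbb P_\sigma(\Diamond T')\ge p,\qquad \mathbb P_\sigma(\Diamond T')\le p,\qquad \mathbb E_\sigma(\mathrm{len}\mid\Diamond T')\le\theta,
$$

where $T'\subseteq Z$ and $p,\theta\geq0$ are rational. We set $\mathbb E_\sigma(\mathrm{len}\mid\Diamond T')=0$ when $\mathbb P_\sigma(\Diamond T')=0$. A strategy is *feasible* if it satisfies all the given constraints.

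The *outcome* of a run is the sink that it enters, or the symbol $\bot$ if there is none.

**Definition 1 (Payoff).** A payoff is a pair $w=(\alpha,\beta)$ of real functions on $Z\cup\{\bot\}$ with $\beta\le0$ and $\beta(\bot)=0$. It pays $\alpha(z)+\mathrm{len}\cdot\beta(z)$ on a run with outcome $z$, where $\infty\cdot0=0$. We write $\|w\|$ for the largest absolute value of its entries.

Payoffs are closed under non-negative linear combinations and under adding constants. Each constraint can be written as $\mathbb E_\sigma(w)\ge0$, where $w$ is, respectively,

$$
\mathbf 1_{\Diamond T'}-p,\qquad p-\mathbf 1_{\Diamond T'},\qquad (\theta-\mathrm{len})\mathbf 1_{\Diamond T'} .
$$

We next dispose of runs that never end. Let $W$ be the set of states from which $Z$ can be avoided surely. Obtain $\mathcal M^\bot$ by adding $\bot$ as a new sink, together with an action *stop* that leads to $\bot$ from each state of $W$. Define

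$$
h(w)=\sup\{\mathbb E_\sigma(w):\sigma\text{ is a proper strategy of }\mathcal M^\bot\}.
$$

**Lemma 1.** *The MDP $\mathcal M^\bot$ has a policy. Each of its strategies can be replaced by a strategy of $\mathcal M$ that gives all payoffs the same expectations, and this preserves finite memory. Moreover, $\mathbb E_\sigma(w)\le h(w)$ for every strategy $\sigma$ and payoff $w$.*

*Proof.* Every state of $\mathcal M^\bot$ has a path to a sink, and choosing actions along shortest paths gives a policy. To simulate *stop* in $\mathcal M$, switch forever to a memoryless strategy that avoids $Z$.

For the last claim we may thus take $\sigma$ in $\mathcal M$. Let $\sigma_n$ follow $\sigma$, but play *stop* at the first time $\ge n$ at which the run is in $W$. No state can avoid $Z\cup W$ surely. So under any strategy this set is entered within $|S|$ steps with probability bounded away from $0$, and $\sigma_n$ is proper. Under the obvious coupling, the two strategies are paid differently only on runs that $\sigma$ takes to $Z$ after time $n$. Since $\beta\le0$,

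$$
\mathbb E_{\sigma_n}(w)\ge\mathbb E_\sigma(w)-2\|w\|\,\mathbb P_\sigma(n<\mathrm{len}<\infty).
$$

The last term tends to $0$. ∎

In Sections 3 and 4 we write $\mathcal M$ for $\mathcal M^\bot$ and include $\bot$ in $Z$. Let $p_{\min}$ be the least positive transition probability, and put

$$
\delta=p_{\min}^{|S|},\qquad D=|S|/\delta .
$$

Under a policy, the expected length from any state is at most $D$.

## 3 Feasible Strategies

**Problem statement.** Given $\mathcal M$ and rational payoffs $w_1,\dots,w_k$ with $k\geq 1$, decide whether some strategy satisfies $\mathbb E_\sigma(w_j)\ge0$ for all $j$.

### 3.1 Optimizing a Single Payoff

Fix a payoff $w=(\alpha,\beta)$ with arbitrary real entries. This subsection concerns only proper strategies, so we drop the requirement $\beta(\bot)=0$ here.

Starting the clock at time $n\ge0$ amounts to using the payoff $w^{(n)}=(\alpha+n\beta,\beta)$. For a policy $\pi$ and a real $n\geq0$, define its value and, for $s\notin Z$ and legal $a$, its *advantages*:

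$$
V^\pi_n(s)=\mathbb E_{\pi,s}(w^{(n)}),\qquad
\mathrm{Adv}^\pi_n(s,a)=\sum_{s'}P(s,a,s')V^\pi_{n+1}(s')-V^\pi_n(s).
$$

Both are affine in $n$ and linear in $w$. The value is non-increasing in $n$, and $\mathrm{Adv}^\pi_n(s,\pi(s))=0$. Also,

$$
|V_n^\pi(s)|\le\|w\|(n+1+D),\qquad |\mathrm{Adv}^\pi_n(s,a)|\le2\|w\|(n+2+D).
\tag{2}
$$

Write $S_i$ and $A_i$ for the state and action after $i$ steps. For $\sigma$ proper from $s$,

$$
\mathbb E_{\sigma,s}(w^{(n)})=V^\pi_n(s)+\sum_{i\ge0}\mathbb E_{\sigma,s}\big(\mathbf 1_{\mathrm{len}>i}\,\mathrm{Adv}^\pi_{n+i}(S_i,A_i)\big).
\tag{3}
$$

Indeed, if the sum is cut after $j$ terms, the right-hand side telescopes to the expectation of $V^\pi_{n+J}(S_J)$ with $J=\min(j,\mathrm{len})$. By (2) and dominated convergence, this tends to the left-hand side.

**Definition 2.** A *critical time* of $w$ is a root of a non-constant function $n\mapsto\mathrm{Adv}^\pi_n(s,a)$, for some $\pi$, $s$ and $a$. A policy is *stable* for $w$ on an interval if all its advantages are non-positive throughout that interval.

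**Lemma 2.** *If an interval $[H,N]$ with $H\geq 0$ and $N\ge H+D^2/\delta$ contains no critical time, then some policy is stable on it. The same holds for $[H,\infty)$.*

*Proof.* Choose a policy $\pi$ that maximizes $\sum_sV^\pi_H(s)$. Each of its advantages has constant sign on the interval. Suppose that $\mathrm{Adv}^\pi_n(s',a)$ is positive there, and let $\pi'$ be $\pi$ with the action at $s'$ changed to $a$.

We first check that $\pi'$ is a policy. Otherwise it has a recurrent class outside $Z$, and this class contains $s'$ because $\pi$ is a policy. Its stationary distribution $\nu$ gives the contradiction

$$
0<\sum_s\nu(s)\,\mathrm{Adv}^\pi_H(s,\pi'(s))=\sum_s\nu(s)\big(V^\pi_{H+1}(s)-V^\pi_H(s)\big)\le0 .
$$

Let $R$ be the transition matrix of $\pi'$ on $S\setminus Z$. By (3),

$$
V^{\pi'}_H(s)-V^\pi_H(s)=\sum_{i\ge0}R^i(s,s')\,\mathrm{Adv}^\pi_{H+i}(s',a).
$$

This is $0$ if $\pi'$ cannot reach $s'$ from $s$. Otherwise $\sum_iR^i(s,s')\ge\delta$, by considering a simple path. Moreover $\sum_i iR^i(s,s')\le D^2$, because $\sum_i iR^i=R(I-R)^{-2}$ and the rows of $(I-R)^{-1}$ sum to at most $D$. Hence the mean $\bar\imath$ of $i$ under the weights $R^i(s,s')$ is at most $D^2/\delta$. Since the advantage is affine, the sum is a positive multiple of $\mathrm{Adv}^\pi_{H+\bar\imath}(s',a)>0$. So $\pi'$ is at least as good as $\pi$ everywhere and strictly better at $s'$, a contradiction. ∎

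There are finitely many critical times. So, by Lemma 2 and (3), one policy is optimal among proper strategies for $w^{(n)}$, from every state, for all large $n$. Backward induction extends it to a deterministic Markov strategy that is optimal from every state and integer time. If $\beta=0$ there are no critical times, and a policy is optimal from the start. These conclusions hold in every MDP that has a policy.

A strategy may linger in the MDP for a very long time. The next lemma shows that this is never needed, with a bound that is independent of $w$.

**Lemma 3.** *There is an exponential $\Lambda_0$, depending only on $\mathcal M$, such that $h(w)$ is the supremum of $\mathbb E_\sigma(w)$ over the strategies with $\mathbb P_\sigma(\mathrm{len}>n)\le2\cdot2^{-n/\Lambda_0}$ for all $n$.*

*Proof.* Assume first that $\beta<0$ on all sinks. Let $\sigma$ be the deterministic Markov strategy just described. Let $\sigma^n$ be its continuation from time $n$, and let $g_n(s)=\mathbb E_{\sigma^n,s}(|\beta|)$, where $\beta$ is evaluated at the outcome. Two inequalities hold.

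- If $n<n'$, then $g_n(s)\ge g_{n'}(s)$. Indeed, $\sigma^n$ is at least as good as $\sigma^{n'}$ for $w^{(n)}$, and the reverse holds for $w^{(n')}$. Adding the two comparisons gives $(n'-n)(g_n(s)-g_{n'}(s))\ge0$.
- If $\sigma$ can move from $s$ to $s'$ at time $n$, then $g_n(s)\ge p_{\min}\,g_{n+1}(s')$.

Fix $s$ and $n$, and write $\tau=\sigma^n$. Let $b$ be the largest $|\beta(z)|$ over the sinks that $\tau$ can reach from $s$, and take a path of $\tau$ to such a sink. Traverse it by alternately jumping to the last occurrence of the current state and taking one step. This uses at most $|S|$ steps, so the two inequalities give $g_n(s)\ge\delta b$. Call a sink *heavy* if $|\beta(z)|\ge\delta b/2$. From $\delta b\le g_n(s)\le b\,\mathbb P_{\tau,s}(\text{heavy})+\delta b/2$ we get

$$
\mathbb P_{\tau,s}(\text{heavy})\ge\delta/2 .
$$

Consider the sub-MDP formed by the states and actions that $\tau$ uses from $s$. It has a policy, since $\tau$ is proper. Let $\pi$ be a policy of it that is optimal for $(\alpha+n\beta,0)$. Then $\pi$ is at least as good as $\tau$ for that payoff, while $\tau$ is at least as good as $\pi$ for $w^{(n)}$. Subtracting gives

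$$
\mathbb E_{\tau,s}(\mathrm{len}\cdot|\beta|)\le\mathbb E_{\pi,s}(\mathrm{len}\cdot|\beta|)\le bD .
$$

Hence $\mathbb E_{\tau,s}(\mathrm{len}\cdot\mathbf 1_{\text{heavy}})\le2D/\delta$. For $L=\lceil8D/\delta^2\rceil$, Markov's inequality gives $\mathbb P_{\tau,s}(\text{heavy},\ \mathrm{len}>L)\le\delta/4$. Therefore $\mathbb P_{\tau,s}(\mathrm{len}\le L)\ge\delta/4$. This holds for all $s$ and $n$, so $\sigma$ satisfies the tail bound with $\Lambda_0=\lceil4/\delta\rceil L$.

For general $\beta\le0$ and $\eta>0$, let $\sigma_\eta$ be the strategy obtained for $(\alpha,\beta-\eta)$. Every proper $\tau$ satisfies $\mathbb E_\tau(w)-\eta\,\mathbb E_\tau(\mathrm{len})\le\mathbb E_{\sigma_\eta}(w)$. Let $\eta$ tend to $0$. ∎

For an integer $H$, let $h^\pi_H(w)$ be the best expectation of $w$ among the strategies that follow $\pi$ from time $H$ on. By backward induction, it is attained by one of the finitely many deterministic Markov strategies of this kind.

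**Lemma 4.** *There is an exponential integer $\Lambda\ge D^2/\delta$, depending only on $\mathcal M$, such that whenever $\pi$ is stable for $w$ on $[H,N]$,*

$$
h^\pi_H(w)\le h(w)\le h^\pi_H(w)+\Lambda\|w\|2^{-N/\Lambda}.
$$

*Proof.* The first inequality is immediate. Let $\sigma$ satisfy the tail bound of Lemma 3, and let $\sigma'$ follow $\sigma$ for $H$ steps and then $\pi$. Apply (3) to both and subtract. The terms with $i<H$ cancel, and those with $H\le i\le N$ are non-positive. By (2),

$$
\mathbb E_\sigma(w)-\mathbb E_{\sigma'}(w)\le4\|w\|\sum_{i>N}(i+2+D)2^{-i/\Lambda_0}
\le4\|w\|\,2^{-N/(2\Lambda_0)}\sum_{i\ge0}(i+2+D)2^{-i/(2\Lambda_0)} .
$$

The last sum is bounded by a polynomial in $\Lambda_0$ and $D$. ∎

### 3.2 Finding a Long Stable Window

Add to the input one more rational payoff $w_0$, which will later be the objective. Put $d=k+1$ and $w_\lambda=\sum_{j=0}^k\lambda_jw_j$ for $\lambda\in\mathbb R^d_{\ge0}$. The critical times of $w_\lambda$ can be arbitrarily large. Nevertheless, they always leave a long gap at a bounded position.

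**Lemma 5.** *There is an exponential integer $C$ such that the following hold for every $\lambda\in\mathbb R^d_{\ge0}$.*

*(a) For every integer $\Theta\ge2$, some policy is stable for $w_\lambda$ on $[H,\Theta H]$, for an integer $H$ with $\Lambda\le H\le\Lambda(2C^2\Theta)^{d^2}$.*

*(b) For every positive integer $\kappa\le\mathrm{poly}(m)$, some policy is stable for $w_\lambda$ on $[H,2^{\kappa H}]$, for an integer $H$ with $\Lambda\le H\le\exp_d(\mathrm{poly}(m))$.*

*Proof.* The coefficients of $V_n^\pi$ solve linear systems of polynomial size. So every critical time of $w_\lambda$ is a quotient $\varphi(\lambda)/\varphi'(\lambda)$ of linear forms whose coefficients are integers bounded in absolute value by an exponential $C_0$. Let $\mathcal L$ be the finite set of all forms with such coefficients.

Choose a basis $\varphi_1,\dots,\varphi_d$ greedily: $\varphi_i$ minimizes $|\varphi(\lambda)|$ among the forms $\varphi\in\mathcal L$ outside the span of the earlier ones. The numbers $\mu_i=|\varphi_i(\lambda)|$ are non-decreasing. For a non-zero $\varphi\in\mathcal L$, let $i$ be least with $\varphi\in\mathrm{span}(\varphi_1,\dots,\varphi_i)$. Then

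$$
\mu_i\le|\varphi(\lambda)|\le C\mu_i,\qquad\text{where } C=d\cdot d!\,C_0^d .
$$

The lower bound comes from the greedy choice. The upper bound holds because, by Cramer's rule, the coordinates of $\varphi$ in the basis have absolute value at most $d!\,C_0^d$. Consequently, every positive critical time lies in $[\rho/C,C\rho]$ for some ratio $\rho=\mu_i/\mu_j$ of non-zero terms.

By Lemma 2, it suffices to find intervals without critical times.

(a) Let $H_j=\Lambda(2C^2\Theta)^j$ for $0\le j\le d^2$. There are at most $d^2$ intervals $[\rho/C,C\rho]$, and each meets at most one of the $d^2+1$ intervals $[H_j,\Theta H_j]$.

(b) Let $G_0=\Lambda$, $H_j=2CG_j^d$ and $G_{j+1}=C2^{\kappa H_j}$. There are at most $d-1$ ratios $\mu_{i+1}/\mu_i$ of consecutive non-zero terms. So for some $j<d$, none of them lies in $(G_j,G_{j+1}]$. Every $\rho>1$ is a product of such ratios, so $\rho\le G_j^d$ or $\rho>G_{j+1}$. Hence $[H_j,2^{\kappa H_j}]$ contains no critical time.

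Finally, $H_0$ is exponential and $H_{j+1}\le2^{\kappa'H_j}$ for some integer $\kappa'=\mathrm{poly}(m)$. It follows that $2\kappa'H_{j+1}\le2^{2\kappa'H_j}$, and so $H_j\le\exp_j(2\kappa'H_0)$. ∎

### 3.3 Deciding Feasibility

**Definition 3.** The *unfolded MDP* $\mathcal M_H$ has states $(s,n)$ for $0\le n\le H$, and moves like $\mathcal M$ while incrementing $n$. At $(z,n)$ with $z\in Z$, it stops, and a payoff $(\alpha,\beta)$ yields the reward $\alpha(z)+n\beta(z)$. At $(s,H)$ with $s\notin Z$, the actions are the policies of $\mathcal M$. Choosing $\pi$ stops the process with reward $V^\pi_H(s)$.

A memoryless randomized strategy of $\mathcal M_H$ defines a strategy of $\mathcal M$ with the same expected payoffs. It counts up to $H$, then draws a policy and follows it. We call such a strategy *$H$-clocked*. It has finite memory.

The MDP $\mathcal M_H$ is finite and acyclic. So the vectors of expected payoffs of $H$-clocked strategies form a polytope, namely a linear image of the usual polytope of state-action flows [1,5]. The corresponding linear program has size $\mathrm{poly}(H)\cdot2^{\mathrm{poly}(m)}$.

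On the side of the multipliers, for an integer $H\geq1$, a policy $\pi$ and a real $N\ge H$, define

$$
\mathcal Q(H,\pi,N)=\{(\lambda,t)\in\mathbb R^d_{\ge0}\times\mathbb R:\ h^\pi_H(w_\lambda)\le t,\ \ \pi\text{ is stable for }w_\lambda\text{ on }[H,N]\}.
$$

This is a polyhedron. It has one inequality for each deterministic Markov strategy that follows $\pi$ from time $H$, and the inequalities $\mathrm{Adv}^\pi_H(s,a)\le0$ and $\mathrm{Adv}^\pi_N(s,a)\le0$. After clearing denominators,

$$
\text{each coefficient is } a+bN\text{ with integers }|a|,|b|\le2^{\mathrm{poly}(m)H}\text{ independent of }N.
\tag{4}
$$

There are only $d+1$ variables, and the number of inequalities will not matter.

**Theorem 1.** *Given a finite MDP and rational payoffs $w_1,\dots,w_k$, one can compute an exponential $H^*$ such that exactly one of the following holds.*

1. *Some $H^*$-clocked strategy satisfies $\mathbb E_\sigma(w_j)\ge0$ for all $j$.*
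2. *There are $\lambda_1,\dots,\lambda_k\ge0$ with $h(\sum_j\lambda_jw_j)<0$, and no strategy is feasible.*

*In particular, feasibility is decidable in exponential time.*

*Proof.* A feasible $\sigma$ satisfies $0\le\mathbb E_\sigma(\sum_j\lambda_jw_j)\le h(\sum_j\lambda_jw_j)$ by Lemma 1. So multipliers as in the second case exclude all feasible strategies.

Take $w_0=0$ and $H^*=\Lambda(2C^2\Theta)^{d^2}$, with $\Theta$ chosen below. Suppose that the first case fails. Then the polytope of $H^*$-clocked strategies is disjoint from the non-negative orthant. By separation, there is $\lambda\geq 0$ with $\lambda_0=0$ and $\sum_j\lambda_j=1$ such that $\mathbb E_\sigma(w_\lambda)<0$ for all these strategies. Take $H\le H^*$ and $\pi$ from Lemma 5(a). Then $h^\pi_H(w_\lambda)<0$.

Minimize $t$ over $\mathcal Q(H,\pi,\Theta H)$ subject to $\lambda_0=0$ and $\sum_j\lambda_j=1$. The minimum is negative and is attained at a vertex $(\lambda',t')$. By (4) and Cramer's rule, $t'\le-(2^H\Theta)^{-c}$, where $c=\mathrm{poly}(m)$ does not depend on $H$ or $\Theta$. Since $\|w_{\lambda'}\|\le2^m$, Lemma 4 gives

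$$
h(w_{\lambda'})\le-(2^H\Theta)^{-c}+\Lambda2^m2^{-\Theta H/\Lambda}.
$$

This is negative for all $H\ge1$ as soon as $\Theta/\Lambda>c+c\log_2\Theta+\log_2\Lambda+m$. An exponential $\Theta$ meets this condition, and then $H^*$ is exponential too. So the second case holds.

To decide which case holds, solve the linear program of $\mathcal M_{H^*}$. ∎

## 4 Length-Optimal Strategy under Constraints

**Problem statement.** Given $\mathcal M$, a target $T$ and $k$ constraints, find a solution of (1). The *constrained lexicographic problem* is the decision version. It asks, for a given rational $\theta$, whether some $\sigma\in\Sigma^*$ has $\mathbb E_\sigma(\mathrm{len}\mid\Diamond T)\le\theta$.

### 4.1 Maximizing One Payoff Exactly

Theorem 1 lets us approximate the first optimum. To turn that optimum into a constraint for the second stage, we need it exactly.

**Lemma 6.** *Let $w_0,\dots,w_k$ be rational payoffs, and suppose that some strategy is feasible for $w_1,\dots,w_k$. Then $v=\sup\{\mathbb E_\sigma(w_0):\sigma\text{ feasible}\}$ is attained, and it is a rational number with at most $\exp_{k+1}(\mathrm{poly}(m))$ bits.*

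*Proof.* Clearly $v\le\|w_0\|$. Some feasible strategy has at most exponential expected length: use Theorem 1, or any policy if $k=0$. So $v\ge-B$ for an exponential integer $B$. By Lemma 1,

$$
v\le h(w_\lambda)\quad\text{for all }\lambda\ge0\text{ with }\lambda_0=1.
\tag{5}
$$

*Step 1: nearly optimal multipliers.* Let $\vartheta$ be a rational such that no feasible strategy has $\mathbb E_\sigma(w_0)\ge\vartheta$. Apply Theorem 1 to $w_0-\vartheta,w_1,\dots,w_k$. The multiplier of $w_0-\vartheta$ is positive, since the other constraints are satisfiable. After rescaling, we obtain

$$
\lambda\ge0\quad\text{with}\quad\lambda_0=1\quad\text{and}\quad h(w_\lambda)<\vartheta .
\tag{6}
$$

Do this for a sequence of rationals $\vartheta>v$ tending to $v$. Apply Lemma 5(b) to each resulting $\lambda$, with $\kappa=\mathrm{poly}(m)$ specified in Step 3. The bound on $H$ does not depend on $\vartheta$, so one pair $(H,\pi)$ occurs infinitely often. Fix this pair.

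*Step 2: a parametric linear program.* For real $N\ge H$, let

$$
t(N)=\min\{t:(\lambda,t)\in\mathcal Q(H,\pi,N),\ \lambda_0=1,\ t\ge-B\},
$$

with $\min\emptyset=\infty$. This function is non-decreasing. For $N\le2^{\kappa H}$, infinitely many of the pairs $(\lambda,\vartheta)$ of Step 1 are admissible, so

$$
t(N)\le v\qquad(H\le N\le2^{\kappa H}).
\tag{7}
$$

The admissible set contains no line, so a finite minimum is attained at a basic solution. Treat $N$ as an indeterminate. By (4), the coordinates of each basic solution are quotients of integer polynomials in $N$ of degree at most $d+1$. Signs of further integer polynomials determine whether a basis is non-singular, whether its solution is admissible, and how its objective value compares with that of another basis.

In each of these polynomials, the absolute values of the coefficients sum to less than $\Gamma=2^{cH}$, where $c=\mathrm{poly}(m)$ does not depend on $\kappa$. Their signs are therefore constant on $[\Gamma,\infty)$. We will take $\kappa>c$, so $t(\Gamma)$ is finite by (7). Hence a single basis is optimal for all $N\ge\Gamma$, and $t(N)$ is a rational function on that half-line.

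For an integer $N\ge\Gamma$, the coordinates of this basic solution have numerators and denominators of absolute value at most $N^{d+2}$. Applying (5) and Lemma 4 to its multipliers gives

$$
v\le t(N)+e(N),\qquad\text{where } e(N)=\Lambda d\,2^mN^{d+2}\,2^{-N/\Lambda}.
\tag{8}
$$

*Step 3: the rational function is constant.* We have $e(N)<(N+1)^{-2(d+2)}$ for all $N$ beyond an exponential threshold that does not depend on $H$. Choose $\kappa>c$ so that $2^\kappa-1$ exceeds this threshold, and put $N'=2^{\kappa H}-1$. By (7) and (8),

$$
t(N')\le t(N'+1)\le v\le t(N')+e(N').
$$

The rationals $t(N')$ and $t(N'+1)$ have denominators at most $(N'+1)^{d+2}$ and differ by less than $(N'+1)^{-2(d+2)}$. So they are equal. By monotonicity, $t$ is constant on the real interval $[N',N'+1]$. Being a rational function, it is constant on $[\Gamma,\infty)$.

Letting $N\to\infty$ in (8) gives $v\le t(N')$. Thus $v=t(N')$, a rational number with $O(d\kappa H)$ bits.

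Finally, if $v$ were not attained, then (6) with $\vartheta=v$ would contradict (5). ∎

### 4.2 Minimizing the Conditional Length

The algorithm consists of two linear programs over a sufficiently deep unfolding.

> **Algorithm 1**
>
> **Input:** $\mathcal M$, a target $T$, and $k$ constraints.
>
> 1. Build $\mathcal M_H$ for $H=\exp_{2k+4}(\mathrm{poly}(m))$.
> 2. Over the feasible $H$-clocked strategies, maximize $\mathbb P_\sigma(\Diamond T)$. If there are none, report infeasibility. Otherwise let $v$ be the maximum.
> 3. Add the constraint $\mathbb P_\sigma(\Diamond T)\ge v$, and minimize $\mathbb E_\sigma(\mathrm{len}\cdot\mathbf 1_{\Diamond T})$.
> 4. Return a minimizing strategy.

**Theorem 2.** *Consider a finite MDP with absorbing targets and $k$ constraints as in Section 2.2. If some strategy is feasible, then Algorithm 1 returns a finite-memory solution of (1), which is optimal among all feasible strategies. The running time is $\exp_{2k+4}(\mathrm{poly}(m))$.*

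*Proof.* Apply Lemma 6 with $w_0=\mathbf 1_{\Diamond T}$. The best probability $v$ over all feasible strategies is attained and has $\exp_{k+1}(\mathrm{poly}(m))$ bits. Adding $\mathbb P_\sigma(\Diamond T)\ge v$ gives $k+1$ constraints whose feasible set is $\Sigma^*$.

The probability of $\Diamond T$ is constant on $\Sigma^*$. Minimizing the conditional length there thus amounts to maximizing the payoff $-\mathrm{len}\cdot\mathbf 1_{\Diamond T}$. By Lemma 6 for the enlarged input, this second optimum is attained and has $\exp_{2k+3}(\mathrm{poly}(m))$ bits.

Add it as a further constraint. The feasible strategies are now exactly the solutions of (1). By Theorem 1, one of them is $H^*$-clocked for some $H^*\le H$, provided that the polynomial in line 1 is large enough. Its expected payoffs are also those of an $H$-clocked strategy, since it is a mixture of deterministic strategies of $\mathcal M_H$. So both linear programs attain the true optima. Their size is $\mathrm{poly}(H)\cdot2^{\mathrm{poly}(m)}$. ∎

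## 5 Hardness of Exact Optimization

We now show that the tower of exponentials cannot be avoided.

A *counter machine* has finitely many control states and counters over $\mathbb N$, whose initial values are given in binary. The accepting state $q_{\rm acc}$ loops and changes nothing. Every other state carries either an instruction "increment $c$ and go to $q'$" or a test "if $c=0$ go to $q'$, else decrement $c$ and go to $q''$".

We use a classical simulation [7]. For every Turing machine there is a counter machine that simulates $t$ steps on an input $y$ within $2^{O(t+|y|)}$ steps, starting from counters with $O(|y|)$ bits that encode $y$. Rejection is simulated by looping outside $q_{\rm acc}$.

**Problem statement.** Given a counter machine and integers $k,\ell\ge1$ in unary, define

$$
N_1=2^\ell,\qquad N_{j+1}=N_j\,2^{N_j+1}.
$$

Decide whether the machine accepts within $N_k/2$ steps.

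Note that $N_k$ is even and $N_k\ge\exp_k(\ell)$. We reduce this problem, in polynomial time, to the constrained lexicographic problem with $k$ constraints.

### 5.1 Constructing the MDP

For a vector $X$, let $|X|$ be its coordinatewise absolute value.

**Lemma 7.** *From a counter machine one can compute in polynomial time a finite set $I$, an index $o\in I$, a vector $x\in\mathbb Z^I$ and rational matrices $K,K'$ with the following property. For $F(X)=KX+K'|X|$, the coordinate $o$ of $F^n(x)$ is $1$ if the machine accepts within $n$ steps, and $-1$ otherwise.*

*Proof.* Encode a configuration by the following coordinates:

- the indicator $e_q\in\{0,1\}$ of each control state $q$;
- the value of each counter;
- $y_q=e_q-c$ for each state $q$ that tests a counter $c$;
- the output $2e_{q_{\rm acc}}-\sum_qe_q$, at index $o$.

For a test $q$, the number $t_q=(y_q+|y_q|)/2$ is $1$ if the machine is in $q$ with $c=0$, and is $0$ otherwise. So the indicator that a given transition fires is $e_q$, $t_q$ or $e_q-t_q$. The next state indicators and the changes of the counters are linear in these indicators. The remaining coordinates are linear in the state indicators and the counters. This defines $F$, and $x$ encodes the initial configuration. ∎

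Observe that $F(aX)=aF(X)$ for all $a\ge0$. Below, moving to a state "in $i$ steps" means passing through a chain of $i-1$ fresh states. We fix an integer $\Delta\ge16$, given in binary, which will be the gap of the reduction.

**Definition 4.** The MDP $\mathcal H$ has sinks $g_0,\dots,g_k$ and $\mathit{fail}$. The target is $T=\{g_0,\dots,g_k\}$, and the constraints are

$$
\mathbb E_\sigma(\mathrm{len}\mid\Diamond g_j)\le5\qquad(1\le j\le k).
$$

The initial state moves to a state $r$ with probability $62/64$, to $g_k$ with probability $1/64$, and to a state $\mathit{dec}$ with probability $1/64$. The following table lists further transitions. Any remaining probability goes to $\mathit{fail}$.

| State | Action | Successors |
|---|---|---|
| $u_j$ ($1\le j\le k$) | deliver | $g_j$ |
| | drop | $\mathit{fail}$ |
| $b_j$ ($1\le j<k$) | – | $b_j$ with $\frac12$; $u_j$ with $\frac12$ |
| $r$ | idle | $g_0$ with $\frac12$ |
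| | $a_0$ | $g_1$ in five steps with $\frac12$; $g_0$ with $\frac1{2N_1}$ |
| | $a_j$ ($1\le j<k$) | $g_{j+1}$ in five steps with $\frac14$; $b_j$ with $\frac14$ |
| $\mathit{dec}$ | fast | $o^+$ with $\frac12$; $g_0$ with $\frac12$ |
| | slow | $o^-$ with $\frac12$; $\mathit{wait}$ with $\frac12$ |
| $\mathit{wait}$ | – | $g_0$ with $\frac1{128\Delta}$; $\mathit{wait}$ otherwise |

The states $o^\pm$ belong to the *computing part*, which has states $i^+,i^-,\hat\imath^+,\hat\imath^-,\hat\imath^{\,\rm abs}$ for each $i\in I$. The state $\hat\imath^\pm$ moves to $i^\pm$. The state $\hat\imath^{\,\rm abs}$ has two actions, leading to $i^+$ and to $i^-$.

The state $i^\pm$ has a single action. For each $j\in I$, it moves to $\hat\jmath^+$, $\hat\jmath^-$ and $\hat\jmath^{\,\rm abs}$ with respective probabilities

$$
\frac1{6|I|}\pm\varepsilon\frac{K_{ij}-K'_{ij}}2,\qquad
\frac1{6|I|}\mp\varepsilon\frac{K_{ij}+K'_{ij}}2,\qquad
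\frac1{6|I|}\pm\varepsilon K'_{ij}.
$$

It moves to $u_k$ in one, two and three steps with respective probabilities

$$
\tfrac16\pm\varepsilon x_i,\qquad\tfrac16\mp2\varepsilon x_i,\qquad\tfrac16\pm\varepsilon x_i .
$$

Each of these two groups has total probability $\frac12$. Here $\varepsilon>0$ is a rational of polynomial size, small enough to make all these probabilities positive.

The numbers $N_2,\dots,N_k$ do not occur in $\mathcal H$, which can be built in polynomial time. All strategies of $\mathcal H$ are proper, with uniformly bounded expected length.

### 5.2 Identifying the Multipliers

Let $\mathrm{sl}_j(\sigma)=\mathbb E_\sigma((5-\mathrm{len})\mathbf 1_{\Diamond g_j})$ be the *slack* of the $j$-th constraint. Informally, action $a_j$ spends slack of constraint $j+1$ to gain slack for constraint $j$, and action $a_0$ spends slack of the first constraint to gain success probability. We show that a unit of slack of constraint $j$ is worth exactly $1/N_j$. Define the payoff

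$$
w^*=\mathbf 1_{\Diamond T}+\sum_{j=1}^k\frac{5-\mathrm{len}}{N_j}\,\mathbf 1_{\Diamond g_j}.
$$

Let $U_n(s)$ be its optimal unconstrained value from state $s$ at time $n$. These values satisfy Bellman's equations. A strategy maximizes $\mathbb E_\sigma(w^*)$ if and only if it almost surely uses only maximizing actions.

**Lemma 8.** *We have $U_n(u_j)=\max(N_j+4-n,\,0)/N_j$. At $u_j$, only* deliver *is optimal before time $N_j+4$, and only* drop *is optimal after it. At $r$ at time $1$, every action has value $\frac12$.*

*Proof.* Delivering at time $n$ pays $1+(5-n-1)/N_j$, and dropping pays $0$. This proves the claims about $u_j$.

A run that enters $b_j$ does so at time $2$. It reaches $u_j$ at time $3+G$, where $\mathbb P(G\ge i)=2^{-i}$ for $i\in\mathbb N$. We have $\mathbb E(G)=1$ and $\mathbb E(\max(G-i,0))=2^{-i}$. Therefore

$$
U_2(b_j)=\frac{\mathbb E(\max(N_j+1-G,\,0))}{N_j}=\frac{N_j+2^{-N_j-1}}{N_j}=1+\frac1{N_{j+1}} .
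$$

A five-step chain from $r$ reaches $g_{j+1}$ at time $6$ and pays $1-1/N_{j+1}$. So $a_j$ has value $\frac12$ for $j\ge1$. The value of $a_0$ is $\frac12(1-1/N_1)+1/(2N_1)=\frac12$, and that of *idle* is also $\frac12$. ∎

**Lemma 9.** *Every strategy in $\Sigma^*$ maximizes $\mathbb E_\sigma(w^*)$ among all strategies. Moreover, $\Sigma^*$ contains a strategy $\sigma^*$ that reaches every $g_j$ with positive probability and has $\mathbb P_{\sigma^*}(\Diamond T)\ge\frac12$.*

*Proof.* We construct a maximizer $\sigma^*$ of $w^*$ whose slacks are all $0$. Outside $r$, it plays optimally for $w^*$, and drops at $u_j$ from time $N_j+4$ on. By Lemma 8, we are free to choose its distribution at $r$.

First consider the runs that avoid $r$. They contribute only to $\mathrm{sl}_k$. The direct transition to $g_k$ contributes $4/64$. The computing part is entered with probability $1/128$, at time $2$. A run then makes on average one two-step return to a state $i^\pm$, followed by at most four more steps. So these runs have length at least $4$ and mean length at most $8$. On them, $4-\mathrm{len}\le(5-\mathrm{len})\mathbf 1_{\Diamond g_k}\le1$. The total contribution $\xi$ of the runs that avoid $r$ therefore satisfies

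$$
\tfrac4{128}\le\xi\le\tfrac9{128}.
$$

Next, each unit of probability that enters $b_j$ contributes to $\mathrm{sl}_j$ the amount

$$
\gamma_j=\mathbb E\big((1-G)\mathbf 1_{G\le N_j}\big)=(N_j+1)2^{-N_j-1}\in(0,\tfrac12].
$$

Let $Y_j$ be the probability that a run plays $a_j$. Let $\omega_j$ be the probability of the five-step chain under that action, so $\omega_0=\frac12$ and $\omega_j=\frac14$ for $j\ge1$. Then

$$
\mathrm{sl}_k=\xi-\omega_{k-1}Y_{k-1},\qquad
\mathrm{sl}_j=\tfrac14\gamma_jY_j-\omega_{j-1}Y_{j-1}\quad(1\le j<k).
$$

Setting all slacks to $0$ determines positive numbers with $Y_{k-1}\le4\xi\le9/32$ and $Y_{j-1}\le Y_j/2$. Their sum is at most $9/16<62/64$. So they can be realized at $r$, with *idle* receiving the rest. This defines $\sigma^*$, and it reaches every $g_j$ with positive probability.

For every feasible $\sigma$,

$$
\mathbb P_\sigma(\Diamond T)\le\mathbb P_\sigma(\Diamond T)+\sum_j\frac{\mathrm{sl}_j(\sigma)}{N_j}=\mathbb E_\sigma(w^*)\le U_0(s_0).
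$$

Both inequalities are equalities for $\sigma^*$. Hence $\sigma^*\in\Sigma^*$, and both are equalities for every member of $\Sigma^*$. Finally, $U_0(s_0)\ge\frac{62}{64}\cdot\frac12+\frac1{64}=\frac12$. ∎

### 5.3 Simulating the Machine

The function $n\mapsto U_n(u_k)$ has a single corner, at time $N_k+4$. The computing part detects this corner and runs the machine from there, backwards in time.

**Lemma 10.** *For $w^*$, the unique optimal action at $\mathit{dec}$ at time $1$ is* fast *if the machine accepts within $N_k/2$ steps, and* slow *otherwise.*

*Proof.* Let $X_n(i)=\frac12(U_n(i^+)-U_n(i^-))$. If $\bar U$ denotes the average of $U_{n+2}(j^+)$ and $U_{n+2}(j^-)$, then

$$
U_{n+1}(\hat\jmath^\pm)=\bar U\pm X_{n+2}(j),\qquad U_{n+1}(\hat\jmath^{\,\rm abs})=\bar U+|X_{n+2}(j)| .
$$

Substitute this into Bellman's equations for $i^+$ and $i^-$, and subtract. The terms without $\varepsilon$ cancel, and so do those with $\bar U$. We obtain

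$$
X_n=\varepsilon F(X_{n+2})+\varepsilon\big(U_{n+1}(u_k)-2U_{n+2}(u_k)+U_{n+3}(u_k)\big)\,x .
$$

By Lemma 8, the bracket equals $1/N_k$ for $n=N_k+2$, and $0$ for every other $n$. The computing part can be left only through $u_k$, whose value is $0$ from time $N_k+4$ on. So $X_{N_k+4}=0$. By induction and the homogeneity of $F$,

$$
X_{N_k+2-2n}=\frac{\varepsilon^{n+1}}{N_k}F^n(x)\qquad(0\le n\le N_k/2).
$$

In particular, $X_2$ is a positive multiple of $F^{N_k/2}(x)$.

The sink $g_0$ pays $1$ at any time. So the value of *fast* minus that of *slow* is $X_2(o)$, and Lemma 7 gives its sign. ∎

We can now prove the main result.

**Theorem 3.** *For finite MDPs with absorbing targets, randomized strategies and constraints as in Section 2.2, the following hold.*

1. *The constrained lexicographic problem is Tower-complete. For each fixed number $k\ge2$ of constraints, it is $(k-1)$-EXPTIME-hard and in $(2k+4)$-EXPTIME.*
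2. *Both lower bounds hold for distinguishing an optimal conditional length of at most $16$ from one greater than $\Delta$, for any $\Delta\ge16$ that is fixed or given in binary.*
3. *For every $k\ge1$ there is a feasible instance with $O(k)$ states and $k$ constraints in which every strategy in $\Sigma^*$ needs $\Omega(\mathrm{tower}(k)/k)$ memory states.*

*The lower bounds use only MDPs in which all strategies are proper, and constraints $\mathbb E_\sigma(\mathrm{len}\mid\Diamond g_j)\le5$ for distinct sinks $g_j\in T$.*

*Proof.* The upper bounds follow from Theorem 2, since $k\le m$.

Consider $\mathcal H$. Suppose that the machine accepts within $N_k/2$ steps. By Lemmas 9 and 10, the strategy $\sigma^*\in\Sigma^*$ plays *fast*. Runs through $b_j$ have mean length $5$, runs through the computing part have mean length at most $8$, and all other runs have length at most $6$. Hence

$$
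\mathbb E_{\sigma^*}(\mathrm{len}\mid\Diamond T)\le\frac{8}{1/2}=16 .
$$

Suppose instead that the machine does not accept in time. Then every $\sigma\in\Sigma^*$ plays *slow*. With probability $1/128$, it spends on average $128\Delta$ steps in $\mathit{wait}$ and then reaches $T$. Hence

$$
\mathbb E_\sigma(\mathrm{len}\mid\Diamond T)\ge\mathbb E_\sigma(\mathrm{len}\cdot\mathbf 1_{\Diamond T})>\Delta .
$$

Now take a Turing machine that runs in time $\exp_{k-1}(|y|^{O(1)})$ on input $y$, with $k\geq 2$ fixed. For some $\ell$ polynomial in $|y|$, its counter machine needs at most $\exp_k(\ell)/2\le N_k/2$ steps. This gives a polynomial-time reduction. For a Turing machine that runs in time $\mathrm{tower}(e(|y|))$, take $\ell=1$ and $k=e(|y|)+|y|+O(1)$. This gives an elementary reduction. Items 1 and 2 follow.

For item 3, fix any counter machine and take $\ell=1$ and $\Delta=16$, so that $|S|=O(k)$. Let $\sigma\in\Sigma^*$ have $\mu$ memory states. The computing part reaches $u_k$ at arbitrarily late times with positive probability. By Lemmas 8 and 9, $\sigma$ therefore drops at $u_k$ with positive probability, but never before time $N_k+4$.

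In the Markov chain on pairs (state, memory), take a shortest path to a pair at which $\sigma$ may drop at $u_k$. Its length is less than $|S|\mu$ and at least $N_k+4$. Thus $\mu>N_k/|S|\ge\mathrm{tower}(k)/|S|$. ∎

## 6 Discussion

Upper bounds on conditional expected times can be added to multi-objective reachability queries without losing decidability. The cost depends on how the primary objective is stated. A numerical lower bound on the success probability keeps the problem in EXPTIME, whereas exact optimality makes it Tower-complete. By Lemmas 9 and 10, the difficulty is already present in the first stage. It is Tower-hard to tell which of two actions the probability-optimal feasible strategies use at time $1$.

The lower bound does not depend on our convention for conditioning on null events, since $\sigma^*$ reaches every constrained target with positive probability.

The upper bounds extend in two directions. First, repeated use of Lemma 6 handles any finite lexicographic list of rational payoffs. Second, feasibility with strict constraints is decidable. Such a system is satisfiable exactly when its non-strict relaxation is satisfiable and each strictly constrained payoff has a positive maximum over that relaxation, because the maximizers can then be mixed. This argument gives membership in Tower, and we have not determined whether exponential time suffices.

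Our upper bounds use $\beta\le0$ and a single clock. They do not cover lower bounds on conditional times, or several cost functions. The exact level of the exponential hierarchy for fixed $k$, between $k-1$ and $2k+4$, also remains open.
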